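# COMPLEMENTARY MULTIPLIERS IN FRITZ JOHN AND KARUSH-KUHN-TUCKER CONDITIONS FOR NONSMOOTH MULTIOBJECTIVE SEMI-INFINITE PROGRAMMING WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective semi-infinite programs with vanishing constraints and locally Lipschitz data. We seek multipliers that are nonnegative and complementary on the biactive set, so that one multiplier certifies both VC-stationarity and M-stationarity. For arbitrary index sets, we obtain them under an Abadie-type condition and a closedness assumption. The same result contains a Karush-Kuhn-Tucker theorem of Tung when the equality-type constraints are smooth, and corrects it when they are not. For finitely many equality and vanishing constraints, we prove an enhanced Fritz John rule with such multipliers, without any constraint qualification or closedness assumption. If the inequality constraints also obey a standard supremum rule, Karush-Kuhn-Tucker conditions follow under calmness, or under a weaker quasinormality condition that can hold when the Guignard-type condition fails. A duality result for convex data is included.

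**Keywords.** Complementary multipliers; Constraint qualifications; Ky Fan inequality; Michel-Penot subdifferential; Multiobjective semi-infinite programming; Vanishing constraints.

## 1. INTRODUCTION

Programs with vanishing constraints $H_i(x)\ge0$, $G_i(x)H_i(x)\le0$ were introduced in [1]. Their stationarity notions differ in what they require of the multipliers $(\lambda^G_i,\lambda^H_i)$ at the biactive indices, where $G_i$ and $H_i$ both vanish. For smooth finite programs, M-stationarity ($\lambda_i^G\ge0$, $\lambda^G_i\lambda^H_i=0$) was derived in [2] under a Guignard-type condition. Under qualifications of the same type, it was refined to $\mathcal Q_M$-stationarity in [3], and Harder [4] used the Poincaré-Miranda theorem to reach conditions between strong and M-stationarity. Without constraint qualifications, the paper [5] gave an enhanced Fritz John rule in the sense of [6], with multipliers of M-type. Nonsmooth finite programs were treated in [7, 8], and semi-infinite ones in [9, 10]. For nonsmooth multiobjective semi-infinite programs, Tung [11, Proposition 3.1] derived strong stationarity ($\lambda_i^G=0$, $\lambda_i^H\ge0$) and VC-stationarity ($\lambda_i^G,\lambda_i^H\ge0$), each under an Abadie-type condition and a closedness assumption.

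VC-stationarity and M-stationarity are incomparable. In this paper, we look for a single multiplier satisfying both, that is,

$$\lambda^G_i\ge0,\qquad\lambda^H_i\ge0,\qquad\lambda^G_i\lambda^H_i=0\qquad\text{at every biactive index}.\tag{1.1}$$

For smooth finite scalar programs under a Guignard-type condition, sign rules of this kind are due to Harder [4], and we claim no novelty in that case. His method forms convex combinations of the multipliers of the branches, which is not possible for nonsmooth data (Example 3.2). Our results are the following.

- Proposition 3.1 allows infinitely many constraints of every kind. It gives (1.1) on any prescribed set of biactive indices, under a corresponding Abadie-type condition and closedness. Both parts of [11, Proposition 3.1] are special cases when the equality-type constraints are $C^1$. Without this restriction, the result in [11] is false (Example 3.1).
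- Proposition 3.2 is an enhanced Fritz John rule with (1.1), for finitely many equality and vanishing constraints. It needs no constraint qualification and no closedness. It sharpens [5, Theorem 4.1] already for smooth finite scalar programs.
- Corollary 3.1 adds a supremum rule for the inequality constraints and gives Karush-Kuhn-Tucker (KKT) conditions with (1.1) under a quasinormality condition. It covers problems where the Guignard-type condition, calmness and the quasinormality of [5] all fail (Example 3.3). It also covers problems where neither part of [11, Proposition 3.1] applies (Example 3.4).

The proofs use the vector of constraint violations as a trial multiplier. When $G_i$ and $H_i$ are both positive, the violation $\min\{G_i,H_i\}$ is always charged to $G_i$. This choice is continuous and satisfies (1.1), but it does not come from the gradient of a penalty function. We therefore replace minimization by the Ky Fan inequality. Fixed point proofs of multiplier rules go back to Halkin [12]. Rules with Michel-Penot subdifferentials for ordinary programs appear in [13, 14], and directional forms of quasinormality in [15].

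Section 2 collects the tools, Section 3 contains the optimality conditions and examples, and Section 4 applies them to duality.

## 2. PRELIMINARIES

We write $\mathbb B$ for the closed Euclidean unit ball, and co and cl for convex hull and closure. We put $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$. The contingent cone of $A\subset\mathbb R^n$ at $\bar x\in A$ is

$$\mathscr T(A,\bar x):=\{d\mid\exists\tau_k\downarrow0,\ \exists d_k\to d,\ \bar x+\tau_kd_k\in A\}.$$

**Definition 2.1.** [16, 17] Let $\phi:\mathbb R^n\to\mathbb R$ be Lipschitz near $\bar x$. Its Clarke and Michel-Penot directional derivatives are

$$\phi^o(\bar x,d):=\limsup_{x\to\bar x,\,\tau\downarrow0}\frac{\phi(x+\tau d)-\phi(x)}\tau,\qquad\phi^\diamond(\bar x,d):=\sup_{y\in\mathbb R^n}\limsup_{\tau\downarrow0}\frac{\phi(\bar x+\tau y+\tau d)-\phi(\bar x+\tau y)}\tau.$$

They are the support functions of nonempty compact convex sets, denoted by $\partial^C\phi(\bar x)$ and $\partial^\diamond\phi(\bar x)$.

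**Lemma 2.1.** [16, 17] *Let $\phi,\psi$ be Lipschitz near $\bar x$, with constant $R$.*

(i) *For every $d$, $\limsup_{\tau\downarrow0}\tau^{-1}(\phi(\bar x+\tau d)-\phi(\bar x))\le\phi^\diamond(\bar x,d)\le\phi^o(\bar x,d)\le R\|d\|$. In particular, $\partial^\diamond\phi(\bar x)\subset\partial^C\phi(\bar x)$.*

(ii) *Both subdifferentials satisfy $\partial(c\phi)(\bar x)=c\,\partial\phi(\bar x)$ for $c\in\mathbb R$, and $\partial(\phi+\psi)(\bar x)\subset\partial\phi(\bar x)+\partial\psi(\bar x)$.*

(iii) *If $\phi$ is differentiable at $\bar x$, then $\partial^\diamond\phi(\bar x)=\{\nabla\phi(\bar x)\}$. If $\phi$ is $C^1$, the same holds for $\partial^C$. If $\phi$ is convex, both sets equal the convex subdifferential.*

**Lemma 2.2.** (Ky Fan [18]) *Let $\varphi:\mathbb B\times\mathbb B\to\mathbb R$ be continuous in its first variable and convex in its second, with $\varphi(u,u)\ge0$ for all $u\in\mathbb B$. Then some $u^*\in\mathbb B$ satisfies $\varphi(u^*,d)\ge0$ for all $d\in\mathbb B$.*

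**Lemma 2.3.** *Let $\Phi:\mathbb R^n\to\mathbb R^N$ be Lipschitz near $\bar x$, and put $q(z,d):=\langle z,\Phi(\cdot)\rangle^\diamond(\bar x,d)$. Then $q$ is continuous. Moreover, there are numbers $\eta(\tau)\ge0$, tending to $0$ as $\tau\downarrow0$, such that for small $\tau>0$,*

$$\tau^{-1}\langle z,\Phi(\bar x+\tau u)-\Phi(\bar x)\rangle\le q(z,u)+\eta(\tau)\|z\|,\qquad\forall z\in\mathbb R^N,\ \forall u\in\mathbb B.$$

*Proof.* By Lemma 2.1, $q$ is sublinear in each variable and $|q(z,d)|\le R\|z\|\|d\|$ for some $R$. Hence $q$ is Lipschitz on bounded sets. For small $\tau$, the functions

$$e_\tau(z,u):=\tau^{-1}\langle z,\Phi(\bar x+\tau u)-\Phi(\bar x)\rangle-q(z,u)$$

have a common Lipschitz constant on the product of the unit balls. By Lemma 2.1 (i), $\limsup_{\tau\downarrow0}e_\tau\le0$ pointwise. Using finite $\varepsilon$-nets of this compact product, we see that the maximum $\eta(\tau)$ of $e_\tau^+$ over it tends to $0$. Positive homogeneity in $z$ finishes the proof. □

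We consider the problem (P):

$$\begin{aligned}\mathbb R^m_+-\min\quad&f(x)=(f_1(x),\dots,f_m(x))\\\text{s.t.}\quad&g_t(x)\le0\ (t\in T),\qquad h_i(x)=0\ (i\in I_h),\\&H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\ (i\in I_l).\end{aligned}$$

All functions are locally Lipschitz on $\mathbb R^n$. Unless stated otherwise, $T$, $I_h$ and $I_l$ are arbitrary, possibly empty, sets. In [11], $I_h$ and $I_l$ are finite. We denote the feasible set by $\Omega$, fix $\bar x\in\Omega$, and put

$$F(x):=\max_{1\le j\le m}\,(f_j(x)-f_j(\bar x)).$$

**Definition 2.2.** The point $\bar x$ is a locally weakly efficient solution of (P), written $\bar x\in\operatorname{locWE(P)}$, if $F\ge0$ on $\Omega\cap U$ for some neighborhood $U$ of $\bar x$. If $U=\mathbb R^n$, it is a weakly efficient solution.

Let $I_g:=\{t\in T\mid g_t(\bar x)=0\}$. We split $I_l$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, where the first subscript is the sign of $H_i(\bar x)$ and the second is that of $G_i(\bar x)$. The functions $h_i$ $(i\in I_h)$ and $H_i$ $(i\in I_{0+})$ are called the *equality-type constraints*.

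Let $\Lambda$ be the set of families $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ with finitely many nonzero entries such that

$$\lambda^g_t\ge0\ (t\in I_g),\qquad\lambda^G_i\ge0\ (i\in I_{+0}\cup I_{00}),\qquad\lambda^H_i\ge0\ (i\in I_{0-}\cup I_{00}),$$

the entries $\lambda^h_i$ $(i\in I_h)$ and $\lambda^H_i$ $(i\in I_{0+})$ are free, and all other entries are zero. For disjoint $J,K\subset I_{00}$, define

$$\Lambda_{J,K}:=\{\lambda\in\Lambda\mid\lambda_i^G\lambda_i^H=0\ (i\in J),\ \lambda^G_i=0\ (i\in K)\},\qquad\Lambda_c:=\Lambda_{I_{00},\emptyset},$$

$$D(\lambda):=\sum_t\lambda^g_t\partial^Cg_t(\bar x)+\sum_i\lambda^h_i\partial^Ch_i(\bar x)+\sum_i\lambda^G_i\partial^CG_i(\bar x)-\sum_i\lambda^H_i\partial^CH_i(\bar x),$$

and $\Delta_{J,K}:=\bigcup_{\lambda\in\Lambda_{J,K}}D(\lambda)$. This cone need not be convex.

**Definition 2.3.** The point $\bar x$ is $(J,K)$-stationary if there are $\alpha\in\mathbb R^m_+$ with $\sum_j\alpha_j=1$ and $\lambda\in\Lambda_{J,K}$ such that

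$$0\in\sum_{j=1}^m\alpha_j\partial^Cf_j(\bar x)+D(\lambda).\tag{2.1}$$

It is *complementary stationary* if it is $(I_{00},\emptyset)$-stationary.

The pairs $(\emptyset,I_{00})$ and $(\emptyset,\emptyset)$ give the strong stationarity and the VC-stationarity of [11]. M-stationarity is obtained from complementary stationarity by dropping the requirement $\lambda^H_i\ge0$ on $I_{00}$.

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

We begin with the constraint qualifications of Abadie type. For disjoint $J,K\subset I_{00}$, put

$$N_G:=I_{+0}\cup(I_{00}\setminus(J\cup K)),\qquad N_H:=I_{0-}\cup(I_{00}\setminus J).$$

Let $\mathscr L_{J,K}$ be the set of $d\in\mathbb R^n$ with the following two properties:

(L1) $g_t^o(\bar x,d)\le0$ for $t\in I_g$, $G_i^o(\bar x,d)\le0$ for $i\in N_G$, and $(-H_i)^o(\bar x,d)\le0$ for $i\in N_H$;

(L2) $\liminf_{\tau\downarrow0}\tau^{-1}r(\bar x+\tau d)=0$ for every finite sum $r$ of functions taken from

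$$|h_i|\ (i\in I_h),\qquad|H_i|\ (i\in I_{0+}),\qquad H_i^-+\min\{G_i^+,H_i^+\}\ (i\in J).$$

We say that $(\mathrm{ACQ}_{J,K})$ holds at $\bar x$ if $\mathscr L_{J,K}\subset\mathscr T(\Omega,\bar x)$.

In [11], an equality-type constraint is linearized by the orthogonal complement of its Clarke subdifferential, and the closedness assumption involves the linear span of that subdifferential. The next example shows why we use (L2) instead.

**Example 3.1.** Minimize $f(x)=x_1-x_2$ subject to $h(x)=x_1^++x_2^++\|x\|^2=0$. Inactive constraints of the other kinds may be added. Here $\Omega=\{0\}$ and $\partial^Ch(0)=[0,1]^2$. The orthogonal complement of this set is $\{0\}$ and its span is $\mathbb R^2$, so all hypotheses of both parts of [11, Proposition 3.1] hold. However, $0\notin(1,-1)+\lambda^h[0,1]^2$ for every $\lambda^h\in\mathbb R$, so both conclusions fail. The reason is that an element of the span of $\partial^Ch(0)$ need not be a multiple of an element of $\partial^Ch(0)$.

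**Proposition 3.1.** *Let $\bar x\in\operatorname{locWE(P)}$, and let $J,K\subset I_{00}$ be disjoint. Assume either that $(\mathrm{ACQ}_{J,K})$ holds, or that $m=1$, $f_1$ is differentiable at $\bar x$ and $\mathscr L_{J,K}\subset\operatorname{cl}\operatorname{co}\mathscr T(\Omega,\bar x)$. Then*

$$0\in\operatorname{co}\bigcup_{j=1}^m\partial^\diamond f_j(\bar x)+\operatorname{cl}\Delta_{J,K}.\tag{3.1}$$

*If $\Delta_{J,K}$ is closed, then $\bar x$ is $(J,K)$-stationary, and (2.1) holds with $\partial^\diamond f_j$ in place of $\partial^Cf_j$.*

*Proof.* Let $A:=\operatorname{co}\bigcup_j\partial^\diamond f_j(\bar x)$. This set is compact, and its support function is $\psi(d):=\max_jf_j^\diamond(\bar x,d)$.

*Step 1: $\psi\ge0$ on $\mathscr L_{J,K}$.* Let $\tau_k\downarrow0$, $d_k\to d$ and $\bar x+\tau_kd_k\in\Omega$. The Lipschitz property and Lemma 2.1 (i) give

$$0\le\limsup_k\tau_k^{-1}F(\bar x+\tau_kd_k)\le\psi(d).$$

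Thus $\psi\ge0$ on $\mathscr T(\Omega,\bar x)$. Under the second assumption, $\psi$ is linear, so it is also nonnegative on the closed convex hull of this cone. The claim follows in both cases.

*Step 2: trial multipliers.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If $\phi$ is locally Lipschitz and $\phi(\bar x)=0$, the sequence $k\phi(\bar x+d/k)$ is bounded, and we put

$$\hat\phi(d):=\lim_{\mathcal U}k\,\phi(\bar x+d/k).$$

The function $\hat\phi$ is Lipschitz, and

$$c\,\hat\phi(d)\le(c\phi)^o(\bar x,d),\qquad\forall c\in\mathbb R.\tag{3.2}$$

Define a family $w(d)=(w^g,w^h,w^G,w^H)$ by

$$\begin{aligned}&w^g_t:=g_t^o(\bar x,d)^+\ \ (t\in I_g),&&w^h_i:=\hat h_i(d)\ \ (i\in I_h),\\&w^G_i:=G_i^o(\bar x,d)^+\ \ (i\in N_G),&&w^H_i:=-\hat H_i(d)\ \ (i\in I_{0+}),\\&w^H_i:=\big((-H_i)^o(\bar x,d)\big)^+\ \ (i\in N_H),\\&w^G_i:=\min\{\hat G_i(d)^+,\hat H_i(d)^+\}\ \ (i\in J),&&w^H_i:=\hat H_i(d)^-\ \ (i\in J),\end{aligned}$$

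with all other entries zero. Every entry is continuous in $d$.

If $w(d)=0$, then $d\in\mathscr L_{J,K}$. Indeed, (L1) is immediate. For each $r$ as in (L2), we have $\lim_{\mathcal U}k\,r(\bar x+d/k)=0$, which gives (L2).

For a finite set $S$ of entries, let $w_S(d)$ be obtained from $w(d)$ by replacing the entries outside $S$ with zero. For $i\in J$, the inequality $w_i^G>0$ requires $\hat H_i(d)>0$, while $w_i^H>0$ requires $\hat H_i(d)<0$. Hence $w_S(d)\in\Lambda_{J,K}$.

The support function of $D(\lambda)$ is

$$\sigma(\lambda,d):=\sum_t(\lambda_t^gg_t)^o(\bar x,d)+\sum_i(\lambda_i^hh_i)^o(\bar x,d)+\sum_i(\lambda_i^GG_i)^o(\bar x,d)+\sum_i(-\lambda_i^HH_i)^o(\bar x,d).$$

It is continuous in $\lambda$ when the support of $\lambda$ stays in $S$. For $\lambda=w_S(d)$, each term is at least the square of its entry. For the entries defined by Clarke derivatives, this is an equality. For the others, it follows from (3.2). For instance, if $i\in J$, then $(w_i^GG_i)^o(\bar x,d)\ge w_i^G\hat G_i(d)\ge(w_i^G)^2$. Therefore

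$$\sigma(w_S(d),d)\ge\|w_S(d)\|^2.\tag{3.3}$$

*Step 3: the minimax argument.* Fix $\varepsilon>0$. By Steps 1 and 2, $w$ has no zero on the compact set $C:=\{d\in\mathbb B\mid\psi(d)\le-\varepsilon\}$. By continuity of the entries and compactness, there is a finite $S$ such that $w_S$ has no zero on $C$. Hence there is $c>0$ with

$$\psi(d)+c\|w_S(d)\|^2+\varepsilon\ge0,\qquad\forall d\in\mathbb B.$$

By (3.3), Lemma 2.2 applies to $\varphi(u,d):=\psi(d)+\sigma(c\,w_S(u),d)+\varepsilon$. It gives $\lambda:=c\,w_S(u^*)\in\Lambda_{J,K}$ such that $\psi(d)+\sigma(\lambda,d)+\varepsilon\|d\|\ge0$ for all unit vectors $d$.

The left-hand side is the support function of the compact convex set $A+D(\lambda)+\varepsilon\mathbb B$, so this set contains $0$. Letting $\varepsilon\downarrow0$ and using the compactness of $A$, we obtain (3.1). The last assertion follows because the sets $\partial^\diamond f_j(\bar x)$ are convex. □

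**Remark 3.1.** (i) Suppose that the equality-type constraints are $C^1$. Then $(\mathrm{ACQ}_{\emptyset,I_{00}})$ and $(\mathrm{ACQ}_{\emptyset,\emptyset})$ are the conditions (ACQ) and (VC-ACQ) of [11]. The cones $\Delta_{\emptyset,I_{00}}$ and $\Delta_{\emptyset,\emptyset}$ are the sets $\Delta$ and $\Delta_1$ used there. So both parts of [11, Proposition 3.1] are recovered.

(ii) For $C^1$ constraints, $\mathscr L_{I_{00},\emptyset}$ is the usual MPVC-linearized cone, and it lies between $\mathscr L_{\emptyset,\emptyset}$ and $\mathscr L_{\emptyset,I_{00}}$. For $(J,K)=(I_{00},\emptyset)$, the inclusion in the second assumption is then the Guignard-type condition of [2].

We now remove the constraint qualification and the closedness assumption. Let $I_h$ and $I_l$ be finite.

A *finite description* of the inequality constraints is a map $\gamma=(\gamma_1,\dots,\gamma_p)$, Lipschitz near $\bar x$, such that for $x$ near $\bar x$,

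$$\gamma(x)\le0\iff g_t(x)\le0\ \text{ for all }t\in T.$$

One always exists, namely the distance to $\{x\mid g_t(x)\le0,\ t\in T\}$. The usual choices are $\gamma=(g_t)_{t\in T}$ for finite $T$, and $\gamma=\sup_tg_t$ when this function is Lipschitz.

Fix such a $\gamma$. Let $M$ be the set $\Lambda_c$ of the problem in which the $g_t$ are replaced by the $\gamma_i$. It is a closed cone of vectors $\mu=(\mu^\gamma,\mu^h,\mu^G,\mu^H)$ in a finite-dimensional space, and its elements satisfy (1.1). Put

$$\ell(x,\mu):=\langle\mu^\gamma,\gamma(x)\rangle+\langle\mu^h,h(x)\rangle+\langle\mu^G,G(x)\rangle-\langle\mu^H,H(x)\rangle,\qquad L(x,\alpha,\mu):=\langle\alpha,f(x)\rangle+\ell(x,\mu).$$

Note that $\ell(\bar x,\mu)=0$ for $\mu\in M$. The *violation vector* $v(x)=(v^\gamma,v^h,v^G,v^H)$ is defined by $v^\gamma_i:=\gamma_i(x)^+$, $v^h_i:=h_i(x)$ and

$$(v^G_i,v^H_i):=\begin{cases}(0,\,-H_i(x)),&i\in I_{0+},\\\big(\min\{G_i(x)^+,H_i(x)^+\},\ H_i(x)^-\big),&i\in I_l\setminus I_{0+}.\end{cases}$$

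**Lemma 3.1.** *There is a neighborhood $U$ of $\bar x$ on which $v$ is continuous and, for all $x\in U$,*

$$v(x)\in M,\qquad v(x)=0\iff x\in\Omega,\qquad\ell(x,v(x))\ge\|v(x)\|^2.$$

*Proof.* Choose $U$ so small that $\gamma$ is Lipschitz and describes the inequalities on $U$, and that each of the functions $\gamma_i,G_i,H_i$ that is nonzero at $\bar x$ keeps its sign on $U$.

On $U$, we have $v_i^\gamma=0$ if $\gamma_i(\bar x)<0$, $v_i^H=0$ for $i\in I_{+0}\cup I_{+-}$, and $v^G_i=0$ for $i\in I_{+-}\cup I_{0-}\cup I_{0+}$. Also $v_i^Gv_i^H=0$ for all $i$. The sign conditions are clear, so $v(x)\in M$.

For $i\in I_{0+}$, the $i$-th vanishing constraint is equivalent on $U$ to $H_i(x)=0$. For the other indices, it is equivalent to $v_i^G=v_i^H=0$. This proves the second assertion.

The last assertion follows term by term from $a^+a=(a^+)^2$, $-a^-a=(a^-)^2$ and $\min\{a^+,b^+\}\,a\ge\min\{a^+,b^+\}^2$. □

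**Proposition 3.2.** *Let $I_h$ and $I_l$ be finite, let $\gamma$ be any finite description, and let $\bar x\in\operatorname{locWE(P)}$. Then there is a nonzero pair $(\alpha,\mu)\in\mathbb R^m_+\times M$ with the following properties.*

(i) $0\in\partial^\diamond L(\cdot,\alpha,\mu)(\bar x)$.

(ii) *If $\mu\ne0$, there are infeasible points $x_k\to\bar x$ such that $f_j(x_k)<f_j(\bar x)$ for all $j$ and $k$, and*

$$\frac{v(x_k)}{\|v(x_k)\|}\to\frac\mu{\|\mu\|},\qquad\limsup_{k\to\infty}\frac{\|v(x_k)\|}{|F(x_k)|}\le\frac{\sum_j\alpha_j}{\|\mu\|}.$$

*Proof.* Shrink the neighborhood $U$ of Lemma 3.1 so that $F\ge0$ on $\Omega\cap U$. Then $v(x)\ne0$ whenever $x\in U$ and $F(x)<0$. Let $\tau>0$ be small, with $\bar x+\tau\mathbb B\subset U$, and put $\delta:=\tau^2$.

*Step 1: trial multipliers.* For $x\in U$, define

$$a_j(x):=\big(f_j(x)-f_j(\bar x)-F(x)+\delta\big)^+,\qquad\alpha_j^\tau(x):=\frac{a_j(x)}{a_1(x)+\dots+a_m(x)}.$$

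The denominator is at least $\delta$, so $\alpha^\tau$ is continuous. Moreover, $\alpha^\tau_j(x)>0$ only if $f_j(x)-f_j(\bar x)>F(x)-\delta$. Hence

$$\langle\alpha^\tau(x),f(x)-f(\bar x)\rangle\ge F(x)-\delta.\tag{3.4}$$

Next, define

$$\mu^\tau(x):=\begin{cases}\dfrac{(-F(x)-\delta)^+}{\|v(x)\|^2}\,v(x),&F(x)<0,\\[2mm]0,&F(x)\ge0.\end{cases}$$

This map is continuous on $\{F<0\}$ and vanishes on $\{F>-\delta\}$. These two relatively open sets cover $U$, so $\mu^\tau$ is continuous on $U$. By Lemma 3.1, $\mu^\tau(x)\in M$ and

$$\ell(x,\mu^\tau(x))-\ell(\bar x,\mu^\tau(x))\ge(-F(x)-\delta)^+\ge-F(x)-\delta.\tag{3.5}$$

Put $z^\tau:=(\alpha^\tau,\mu^\tau)$ and $\Phi:=(f,\gamma,h,G,-H)$, so that $L(x,z)=\langle z,\Phi(x)\rangle$. Adding (3.4) and (3.5), we get

$$\langle z^\tau(x),\Phi(x)-\Phi(\bar x)\rangle\ge-2\tau^2,\qquad\forall x\in U.\tag{3.6}$$

*Step 2: the minimax argument.* Take $q$ and $\eta$ from Lemma 2.3. For $u,d\in\mathbb B$, set

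$$\varphi(u,d):=q\big(z^\tau(\bar x+\tau u),d\big)+\eta(\tau)\|z^\tau(\bar x+\tau u)\|+2\tau.$$

This function is continuous in $u$ and convex in $d$. By (3.6) and Lemma 2.3, $\varphi(u,u)\ge0$. Lemma 2.2 gives a point $x_\tau\in\bar x+\tau\mathbb B$ with

$$q(z^\tau(x_\tau),d)\ge-\eta(\tau)\|z^\tau(x_\tau)\|-2\tau,\qquad\forall d\in\mathbb B.\tag{3.7}$$

*Step 3: passage to the limit.* Take $\tau_k\downarrow0$, and write $x_k:=x_{\tau_k}$ and $z_k=(\alpha^k,\mu^k):=z^{\tau_k}(x_k)$. Since $\sum_j\alpha^k_j=1$, we have $\|z_k\|\ge m^{-1/2}$. Along a subsequence, $z_k/\|z_k\|$ converges to a unit vector $z=(\alpha,\mu)$, which lies in the closed cone $\mathbb R^m_+\times M$. Dividing (3.7) by $\|z_k\|$ and using the continuity of $q$, we obtain $q(z,d)\ge0$ for all $d\in\mathbb B$. This is (i).

Suppose that $\mu\ne0$. Then $\mu^k\ne0$ for large $k$. For such $k$, the definition of $\mu^\tau$ shows that $F(x_k)<0$, that $\mu^k$ is a positive multiple of $v(x_k)$, and that $\|\mu^k\|\le|F(x_k)|/\|v(x_k)\|$. Therefore

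$$\frac{v(x_k)}{\|v(x_k)\|}=\frac{\mu^k}{\|\mu^k\|}\to\frac\mu{\|\mu\|},\qquad\frac{\|v(x_k)\|}{|F(x_k)|}\le\frac{\sum_j\alpha_j^k}{\|\mu^k\|}\to\frac{\sum_j\alpha_j}{\|\mu\|}.$$

Discarding finitely many terms, we get (ii). □

**Remark 3.2.** The first limit in (ii) implies that, for large $k$,

$$\begin{aligned}&\mu_i^\gamma>0\Rightarrow\gamma_i(x_k)>0,&&\mu_i^h\ne0\Rightarrow\mu_i^hh_i(x_k)>0,\\&\mu_i^G>0\Rightarrow G_i(x_k)>0,&&\mu_i^H\ne0\Rightarrow\mu_i^HH_i(x_k)<0.\end{aligned}\tag{3.8}$$

For $m=1$, finite $T$, $C^1$ data and $\gamma=(g_t)$, we thus recover the enhanced Fritz John rule of [5, Theorem 4.1], with the additional conclusion $\mu_i^H\ge0$ on $I_{00}$.

To return to the functions $g_t$, we use the supremum rule

(S) $\quad\partial^\diamond\gamma_i(\bar x)\subset\operatorname{co}\bigcup_{t\in I_g}\partial^Cg_t(\bar x)$ whenever $\gamma_i(\bar x)=0$.

It is automatic for finite $T$ and $\gamma=(g_t)$. By [16, Theorem 2.8.2], it also holds for $\gamma=\sup_tg_t$ under the standard assumptions: $T$ is a compact metric space, $t\mapsto g_t(x)$ is continuous for each $x$, the $g_t$ have a common Lipschitz constant near $\bar x$, and $(t,x)\rightrightarrows\partial^Cg_t(x)$ has closed graph.

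Proposition 3.2 suggests the following *complementary quasinormality* condition.

(CQN) There is no unit vector $\mu\in M$ with $0\in\partial^\diamond\ell(\cdot,\mu)(\bar x)$ that admits infeasible points $x_k\to\bar x$ satisfying

$$F(x_k)<0,\qquad v(x_k)/\|v(x_k)\|\to\mu,\qquad\|v(x_k)\|/|F(x_k)|\to0.$$

**Corollary 3.1.** *Let $I_h$ and $I_l$ be finite, let $\gamma$ be a finite description satisfying (S), and let $\bar x\in\operatorname{locWE(P)}$.*

(i) *There is a nonzero pair $(\alpha,\lambda)\in\mathbb R^m_+\times\Lambda_c$ with $0\in\sum_j\alpha_j\partial^\diamond f_j(\bar x)+D(\lambda)$.*

(ii) *If (CQN) holds, one can take $\sum_j\alpha_j=1$. In particular, $\bar x$ is complementary stationary.*

(iii) *Each of the following conditions implies (CQN):*

- (a) *calmness: $F+\kappa\|v\|\ge0$ near $\bar x$ for some $\kappa>0$;*
- (b) *the error bound $\operatorname{dist}(\cdot,\Omega)\le c\|v\|$ near $\bar x$ for some $c>0$;*
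- (c) *no nonzero $\lambda\in\Lambda_c$ satisfies $0\in D(\lambda)$;*
- (d) *$T$ is finite, $\gamma=(g_t)$, the constraints are $C^1$, and the MPVC-generalized quasinormality of [5] holds, that is, no nonzero multiplier $\mu$ of M-type with $\nabla_x\ell(\bar x,\mu)=0$ admits points $x_k\to\bar x$ satisfying (3.8).*

*Proof.* (i) Take $(\alpha,\mu)$ from Proposition 3.2 and apply the sum rule of Lemma 2.1. By (S), every element of $\sum_i\mu_i^\gamma\partial^\diamond\gamma_i(\bar x)$ lies in $\sum_t\lambda^g_t\partial^Cg_t(\bar x)$ for some $\lambda^g\ge0$ with finite support in $I_g$ and $\sum_t\lambda_t^g=\sum_i\mu_i^\gamma$. Then $\lambda:=(\lambda^g,\mu^h,\mu^G,\mu^H)$ belongs to $\Lambda_c$ and satisfies the inclusion. Moreover, $\lambda\ne0$ if $\mu\ne0$.

(ii) If $\alpha=0$, then $\mu\ne0$, and Proposition 3.2 shows that $\mu/\|\mu\|$ violates (CQN). So $\alpha\ne0$, and we rescale.

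(iii) Under (a), $\|v(x)\|/|F(x)|\ge1/\kappa$ at all points near $\bar x$ with $F(x)<0$. This excludes the sequences in (CQN).

Under (b), let $y$ be a nearest point to $x$ in the closed set $\Omega$. Then $\|y-\bar x\|\le2\|x-\bar x\|$. If $R$ is a Lipschitz constant of $F$ near $\bar x$, it follows that

$$F(x)\ge F(y)-R\|x-y\|\ge-Rc\|v(x)\|$$

for $x$ near $\bar x$. Thus (a) holds.

Finally, let $\mu$ violate (CQN). The argument of (i), with $\alpha=0$, gives a nonzero $\lambda\in\Lambda_c$ with $0\in D(\lambda)$, so (c) fails. Also, $\mu$ is of M-type and its sequence satisfies (3.8), so (d) fails. □

In the examples below, $\bar x=0$ and only the listed constraints are present. The first one exhibits a point that passes the earlier tests and is rejected by ours.

**Example 3.2.** Let $f(x)=-x_1$, $G(x)=x_1+x_2$ and $H(x)=\min\{x_1,x_2\}$. Then $\Omega$ is the boundary of $\mathbb R^2_+$, and the multiplier rule reads

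$$0\in\alpha(-1,0)+\lambda^G(1,1)-\lambda^H\operatorname{co}\{(1,0),(0,1)\}.$$

For $\alpha=1$, it is solved by $(\lambda^G,\lambda^H)=(1,1)$ and by $(\lambda^G,\lambda^H)=(0,-1)$. These are KKT multipliers of the two branches $\{G\le0,H\ge0\}$ and $\{H=0\}$. So the origin is both VC-stationary and M-stationary. The midpoint $(\frac12,0)$ of the two multipliers is not a multiplier.

Now let $\alpha,\lambda^G,\lambda^H\ge0$. If $\lambda^G=0$, the inclusion forces $\alpha=\lambda^H=0$. If $\lambda^H=0$, it forces $\alpha=\lambda^G=0$. Hence Corollary 3.1 (i) shows that the origin is not a local solution.

**Example 3.3.** Let $f(x)=x_2-x_1$, $g(x)=-x_2$, $G(x)=x_1$ and $H(x)=x_2+x_1^2$. Then $\Omega=\{x_1\le0,\ x_2\ge0\}$, and the origin is optimal. The equation

$$\lambda^g(0,-1)+\lambda^G(1,0)-\lambda^H(0,1)=0$$

has no nonzero nonnegative solution, so condition (c) holds. The complementary multiplier is $(\lambda^g,\lambda^G,\lambda^H)=(1,1,0)$.

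The direction $(1,0)$ belongs to $\mathscr L_{I_{00},\emptyset}$ but not to $\operatorname{cl}\operatorname{co}\mathscr T(\Omega,0)=\Omega$. So the Guignard-type condition fails. Along $x(s)=(s,-s^2/2)$ with $s\downarrow0$, we have $F\le-s$ and $\|v\|=O(s^2)$, so calmness fails. The M-type multiplier $(1,0,-1)$ solves the displayed equation and satisfies (3.8) along $x(s)$. Thus the quasinormality of [5] fails as well.

**Example 3.4.** In $\mathbb R^4$, let

$$g_t(x)=x_1\cos t+x_2\sin t-x_3\ \ (t\in[0,2\pi]),\qquad G(x)=x_4+x_3-x_1,\qquad H(x)=x_4.$$

Then $\Omega=\{\sqrt{x_1^2+x_2^2}\le x_3,\ x_4=0\}$, and (S) holds for $\gamma=\sup_tg_t$. Suppose that $\lambda\in\Lambda_c$ and $0\in D(\lambda)$. The fourth coordinate gives $\lambda^G=\lambda^H$, so both vanish. The third coordinate then gives $\lambda^g=0$. Thus (c) holds, and Corollary 3.1 (ii) applies to every locally Lipschitz $f$ for which the origin is locally weakly efficient.

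Neither part of [11, Proposition 3.1] applies. The direction $(0,0,0,1)$ violates (ACQ). Moreover, $\Delta_1=\Delta_{\emptyset,\emptyset}$ contains

$$t^{-1}(\nabla g_t+\nabla G-\nabla H)=t^{-1}(\cos t-1,\sin t,0,0),$$

which tends to $(0,1,0,0)$ as $t\downarrow0$. If this limit were in $D(\lambda)$ for some $\lambda\in\Lambda$, adding the first and third coordinates would give $\sum_t\lambda^g_t(\cos t-1)=0$. The second coordinate would then be zero, a contradiction. So $\Delta_1$ is not closed.

The last example marks the limits of the results.

**Example 3.5.** (i) *No pair can be removed from (1.1).* Let $a,b\ge0$ with $ab=0$, and take $f=-ax_1+bx_2$, $g=x_1-x_2$, $G=x_1$, $H=x_2$. The origin minimizes $f$ on $\Omega=\{x_1\le0,\ x_2\ge0\}$. The multiplier equations are

$$\lambda^g+\lambda^G=\alpha a,\qquad\lambda^g+\lambda^H=\alpha b.$$

Their nonnegative solutions satisfy $\lambda^g=0$ and $(\lambda^G,\lambda^H)=\alpha(a,b)$. The case $a>0$ also shows that a Fritz John rule with the signs of strong stationarity, as stated in Theorem 3.2 of the arXiv version of [5], cannot hold.

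(ii) *(VC-ACQ) and closedness do not imply complementary stationarity.* Take $f=x_2-x_1$, $g=x_1^3$, $G=x_1$, $H=x_2$. The origin is optimal, $\mathscr L_{\emptyset,\emptyset}=\Omega=\mathscr T(\Omega,0)$, and $\Delta_{\emptyset,\emptyset}$ is polyhedral. However, (2.1) forces $\lambda^G=\lambda^H=1$.

(iii) *Closedness in Proposition 3.1 and finiteness of $I_l$ in Corollary 3.1 cannot be dropped.* In $\mathbb R^3$, take $f=x_2-x_1$ and

$$G_s=x_1+sx_3,\qquad H_s=x_2-sx_3+s^2x_1,\qquad s\in I_l=[0,1].$$

If $x\in\Omega$ and $x_1>0$, then $G_s(x)>0$, and hence $H_s(x)=0$, for all small $s$. This forces $x_1=0$, a contradiction. So $x_1\le0\le x_2$ on $\Omega$, and the origin is optimal. Since the data are linear, $\mathscr L_{I_{00},\emptyset}=\Omega=\mathscr T(\Omega,0)$.

Let $\alpha\ge0$ and $\lambda\in\Lambda$ satisfy $0\in\alpha\nabla f+D(\lambda)$. The third coordinate gives $\sum_ss(\lambda^G_s+\lambda^H_s)=0$, so $\lambda$ is supported at $s=0$. The other two coordinates give $\lambda_0^G=\lambda_0^H=\alpha$. Thus no nonzero pair $(\alpha,\lambda)$ satisfies (1.1).

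## 4. DUALITY

Throughout this section, we assume that the functions $f_j$, $g_t$ $(t\in I_g)$, $G_i$ $(i\in I_{+0}\cup I_{00})$ and $-H_i$ $(i\in I_{0-}\cup I_{00})$ are convex, and that the equality-type constraints are affine. For $\lambda\in\Lambda$, the function

$$c(u,\lambda):=\sum_t\lambda_t^gg_t(u)+\sum_i\lambda_i^hh_i(u)+\sum_i\lambda_i^GG_i(u)-\sum_i\lambda_i^HH_i(u)$$

is then convex in $u$ and vanishes at $\bar x$.

We consider variants of the dual problems of [11], with multipliers restricted to $\Lambda$. The Wolfe dual $(\mathrm D_W(\bar x))$ maximizes $f(u)+c(u,\lambda)e$, where $e=(1,\dots,1)$, subject to

$$\alpha\in\mathbb R^m_+,\qquad\sum_j\alpha_j=1,\qquad\lambda\in\Lambda,\qquad0\in\partial\big(\langle\alpha,f\rangle+c(\cdot,\lambda)\big)(u).$$

The Mond-Weir dual $(\mathrm D_{MW}(\bar x))$ maximizes $f(u)$ subject to the same constraints and $c(u,\lambda)\ge0$.

**Proposition 4.1.** *(Strong Duality) Suppose that $\bar x$ is complementary stationary, as it is under the hypotheses of Corollary 3.1 (ii). Let $(\bar\alpha,\bar\lambda)$, with $\bar\lambda\in\Lambda_c$, be its multiplier.*

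(i) *The triple $(\bar x,\bar\alpha,\bar\lambda)$ is a weakly efficient solution of both dual problems, with value $f(\bar x)$.*

(ii) *There is $N\subset I_{00}$ such that $\bar x$ is a weakly efficient solution of the convex problem of minimizing $f$ subject to*

$$\begin{gathered}g_t\le0\ (t\in I_g),\qquad h_i=0\ (i\in I_h),\qquad H_i=0\ (i\in I_{0+}),\\G_i\le0\ (i\in I_{+0}\cup N),\qquad H_i\ge0\ (i\in I_{0-}\cup(I_{00}\setminus N)).\end{gathered}$$

*This problem keeps only one constraint from each biactive pair.*

*Proof.* By (2.1) and convexity, $\bar x$ minimizes $\langle\bar\alpha,f\rangle+c(\cdot,\bar\lambda)$ on $\mathbb R^n$. Since $c(\bar x,\bar\lambda)=0$, the triple $(\bar x,\bar\alpha,\bar\lambda)$ is feasible for both duals and has value $f(\bar x)$.

(i) If $(u,\alpha,\lambda)$ is dual feasible, then $u$ minimizes $\langle\alpha,f\rangle+c(\cdot,\lambda)$. Hence

$$\langle\alpha,f(u)+c(u,\lambda)e\rangle\le\langle\alpha,f(\bar x)\rangle.$$

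So the Wolfe objective cannot exceed $f(\bar x)$ in every component. When $c(u,\lambda)\ge0$, neither can $f(u)$.

(ii) Put $N:=\{i\in I_{00}\mid\bar\lambda_i^G>0\}$. By (1.1), $\bar\lambda_i^H=0$ for $i\in N$. Thus $c(x,\bar\lambda)\le0$ at every feasible point $x$ of the convex problem, and

$$\langle\bar\alpha,f(x)\rangle\ge\langle\bar\alpha,f(x)\rangle+c(x,\bar\lambda)\ge\langle\bar\alpha,f(\bar x)\rangle.$$

Therefore $\bar x$ is weakly efficient for that problem. □
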